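# Certifying regional summaries of Bayesian model uncertainty at optimal cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A regional summary describes a posterior on a large model space by a union of regions from a supplied partition. Li, Nguyen and Lu showed that simultaneous intervals for the regional masses certify the retained mass of such a summary and bracket its minimum complexity. Their theorem bounds neither the width of the bracket nor the work needed to obtain it. We introduce Omitted-Region Sampling, which concentrates its draws on what the current summary leaves out. Using only upper envelopes for the posterior weights, it meets the mass target and returns a complexity bracket of guaranteed width, with no margin condition. Its expected cost depends on the size of the summary and on the envelopes at the best frontier of the partition tree, and not otherwise on the number of regions. A lower bound shows that this cost is minimax optimal up to a universal constant, jointly in all parameters.

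## 1 Introduction

A posterior over many discrete models is easier to report when models with a common pattern are described together. Li, Nguyen and Lu (2026), hereafter LNL, make this precise. The analyst partitions the model space into regions, gives each region a complexity, and seeks

$$
C^*_\epsilon=\min\{C(A): A\text{ is a union of regions},\ \Pi(A)\ge1-\epsilon\}. \tag{P}
$$

The regional masses and the normalizing constant are unknown. LNL's Adaptive Regional Selection (ARS) explores a partition tree and keeps an interval for every node it reaches. Their main result, Theorem 2, assumes that these intervals hold simultaneously and that a conservative selection problem is feasible. It concludes that the selected union has enough mass and exceeds the optimal complexity by at most a reported gap.

That theorem does not say when a union is found or how small the gap becomes. Both issues arise in their experiments, where some searches return nothing and others stop near three times the optimum. Their quantitative result, Proposition 4 with inequality (A.6), requires a positive decision margin and exposure of every region. In their regression application, the number of regions is exponential in the number of predictor groups.

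We determine the worst-case cost of certified selection and give a procedure that attains it. There are three contributions.

1. *Certificates with a guaranteed gap.* For a chosen relative accuracy $\eta$, the procedure retains mass at least $1-\epsilon$ and returns complexity bounds lying between $C^*_{(1+\eta)\epsilon}$ and $C^*_{(1-\eta)\epsilon}$. It uses no regional confidence intervals, lower mass bounds, or bounds on descendant complexity.
2. *A cost governed by the summary.* Suppose the envelopes are tight within a factor $\kappa$, the tree has depth $H$, and competitive summaries have at most $k$ regions. With failure probability $\delta$, the expected cost is
$$
O\!\left(kH+\frac{\kappa}{\eta^2}\bigl(k+\min\{k,1/\epsilon\}\log(1/\delta)\bigr)\right).
$$
For general envelopes, the procedure competes with every frontier of the tree. ARS can need exponentially many expansions even when $k=1$ and $\kappa=2$.
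3. *A matching lower bound.* No procedure that queries posterior weights and envelopes improves the general bound by more than a constant in the worst case. At fixed confidence, methods based on regional frequencies in independent posterior draws need a factor $1/\epsilon$ more draws than we need operations under tight envelopes, apart from expansions.

### 1.1 Related work

We know of no later improvement of LNL's theorem. Table 1 compares it with ours.

*Table 1. The guarantees of LNL and of this paper.*

| Aspect | LNL | Theorem 1 |
|---|---|---|
| Regional information | Simultaneous two-sided intervals | Upper envelopes |
| Feasible output | When the conservative problem is feasible | With probability at least $1-\delta$ |
| Complexity gap | Reported | Reported and bounded in advance |
| Cost bound | Needs a margin and all leaves exposed | Needs neither, and is minimax optimal |

Scott and Nowak (2006) learn minimum-volume sets from independent draws. Goldreich (2019) and Narayanan and Tětek (2022) estimate the effective support size, which is the value of (P) for unit complexities, from draws and exact probability queries. Our two-sided tolerance follows that literature. Here regional probabilities cannot be queried, and the set itself must be returned.

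The closest bandit result is by Zhou, Chen and Li (2014). They select $K$ of $n$ arms with average regret $\alpha$ in $O(n\alpha^{-2}(1+\log(1/\delta)/K))$ pulls and prove a matching lower bound. The confidence term in our rate has a similar form. J. Chen et al. (2017) give instance-dependent bounds for that problem, and L. Chen et al. (2017) treat general combinatorial exploration. In (P), the unknown means appear in a knapsack constraint, the size of the answer is unknown, and there are too many arms to visit.

Our sampler is a variant of OS* (Dymetman, Bouchard and Carter, 2012), viewed as a Poisson process as in Maddison, Tarlow and Minka (2014) and Maddison (2016). We add paused regions and a comparison with the best frontier. Several other devices are borrowed:

- estimating a rate by a waiting time (Huber, 2017);
- charging an estimation error to the draws that correct it (Auer, Cesa-Bianchi and Fischer, 2002);
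- converting a sequence of online candidates into one tested output (Littlestone, 1989);
- running parallel copies to control expected cost (Chen and Li, 2015).

The lower bound uses Assouad's method (Tsybakov, 2009) and a change of measure as in Mannor and Tsitsiklis (2004).

### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 presents the procedure and the main theorem, Section 4 states the lower bound, and Section 5 discusses what remains. Appendix A contains the proofs.

## 2 Regional summaries and their computation

### 2.1 Posterior target and representation complexity

The state space $\Gamma$ is finite, with weights $s(\gamma)>0$, total weight $Z$, and posterior $\Pi(\gamma)=s(\gamma)/Z$. The data are fixed throughout. A finite tree with root $r$ assigns a nonempty region $R_v$ to each node $v$. We have $R_r=\Gamma$, and the children of an internal node partition its region. Put $Z_v=\sum_{\gamma\in R_v}s(\gamma)$.

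Each leaf $v\in\mathcal L$ has a complexity $c_v\ge0$. For $J\subseteq\mathcal L$, write $A_J=\bigcup_{v\in J}R_v$ and $C(J)=\sum_{v\in J}c_v$. Problem (P) ranges over these unions, with $C^*_\epsilon=0$ for $\epsilon\ge1$. The posterior conditioned on $A$, written $\Pi^A$, satisfies $\operatorname{TV}(\Pi^A,\Pi)=1-\Pi(A)$.

Given an accuracy $\eta$ and a failure allowance $\delta$, define

$$
k=\max\{|J|:C(J)\le C^*_{(1-\eta)\epsilon}\},\qquad \ell=\lceil\log(1/\delta)\rceil .
$$

For unit complexities, $k=C^*_{(1-\eta)\epsilon}$. LNL's regression complexities differ by less than a factor of two, so there $k$ is at most twice the number of regions in an optimal summary at tolerance $(1-\eta)\epsilon$. The procedure is not told $k$.

### 2.2 Envelopes and operations

An *envelope* at $v$ is a distribution $q_v$ on $R_v$, which can be sampled and evaluated, and a number $U_v$ such that

$$
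s(\gamma)\le U_vq_v(\gamma)\qquad(\gamma\in R_v).
$$

ARS already constructs one at every node it reaches. Its anchor $\gamma_{v,0}$ and log-range bound $\bar\rho_v$ give $U_v=e^{\bar\rho_v}s(\gamma_{v,0})/q_v(\gamma_{v,0})\le e^{2\bar\rho_v}Z_v$.

The root envelope is given, and *expanding* a node supplies the envelopes of its children. The leaf containing a state, and its complexity, can be read from the state. An *operation* is either one knapsack solution or one sampler step. A step uses one draw, at most one evaluation of $s$, and at most one expansion.

A *frontier* $F$ is a set of nodes meeting each root-to-leaf path exactly once. Let $I(F)$ count the proper ancestors of its members, which is the number of expansions needed to reach it. For $\kappa\ge1$, define its *excess* by

$$
\Delta(F,\kappa)=\frac1{\epsilon Z}\Bigl\{\sum_{v\in F\setminus\mathcal L}U_v+\sum_{v\in F\cap\mathcal L}(U_v-\kappa Z_v)_+\Bigr\}.
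$$

The excess is the envelope mass that is unresolved or loose by more than a factor $\kappa$, in units of the weight that may be omitted. Our rate is

$$
Q(I,\kappa,\Delta)=I+\frac{\kappa\,(k+\min\{k,1/\epsilon\}\,\ell)+\Delta\,(k+\ell)}{\eta^2}. \tag{1}
$$

### 2.3 Why sampling internal nodes helps

ARS samples only at exposed leaves. It must therefore control all unexposed mass by deterministic bounds.

**Example 1 (A diffuse tail).** Take $\epsilon\le1/4$, unit complexities, and singleton leaves. One child of the root is a leaf of weight $1-0.9\epsilon$. The other is the root of a complete binary tree whose $2^H$ leaves share weight $0.9\epsilon$ equally. Leaves have exact bounds. Each internal node has the interval $[Z_v/2,2Z_v]$ and an envelope with $U_v=2Z_v$.

Suppose at most a third of the small leaves are exposed, so the unexposed ones have weight $x\ge0.6\epsilon$. Doubling their weights is consistent with every stored interval. Every union of exposed leaves would then omit mass at least $2x/(1+x)>\epsilon$. A solution of the conservative problem is feasible for all consistent weights, so no solution exists. ARS thus needs more than $2^H/6$ expansions to return any summary.

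For $\eta=1/10$, however, $k=1$. The children of the root form a frontier with $I(F)=1$ and $\Delta(F,1)=1.8$. Theorem 1 certifies the optimum in $O(\ell)$ expected operations. ∎

## 3 Omitted-region sampling

### 3.1 Generating arrivals

The sampler runs in simulated continuous time, with a set $P$ of *paused* leaves. For the nodes reached so far, define

$$
\widetilde U_v=\begin{cases}
0,&v\in P,\\
U_v,&v\notin P\text{ is a leaf or is unexpanded},\\
\min\{U_v,\sum_{w\text{ child of }v}\widetilde U_w\},&v\text{ is expanded}.
\end{cases}
$$

Steps occur at rate $\widetilde U_r$. Each has three parts.

1. Descend from the root, choosing each child $w$ with probability proportional to $\widetilde U_w$, until reaching a node $x$ that has not been expanded.
2. Let $v$ be the first node on this path with $\widetilde U_v=U_v$, and draw $\gamma\sim q_v$. With probability $s(\gamma)/\{U_vq_v(\gamma)\}$, record an *arrival* at the leaf containing $\gamma$, unless that leaf is paused.
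3. Expand $x$ if it is internal.

Lemma 5 shows that each unpaused leaf $v$ receives arrivals at rate $Z_v$, whatever the state of the tree. Exploration therefore affects the cost of the arrivals but not their law.

### 3.2 The algorithm and stopping rule

Algorithm 1 pauses a retained leaf once it has enough arrivals. A leaf omitted because its mass was underestimated keeps being sampled, which corrects the error. Leaves with no arrivals have estimate zero and need no storage.

---

**Algorithm 1: One selection run**

*Input:* $\epsilon,\eta,\delta$. Set $b=\eta/40$, $m=\lceil576/b^2\rceil$, and $t_0=m\ell$.

*Phase 1: scale.* Run with nothing paused until $t_0$ arrivals occur. If this takes time $\tau$, put $\widehat Z=t_0/\tau$. Rescale time by $\epsilon\widehat Z$, so that leaf $v$ has rate $z_v=Z_v/(\epsilon\widehat Z)$.

*Phase 2: initialization.* Run for time $t_0$, pausing any leaf at its $2t_0$-th arrival. Such a leaf is *forced* and keeps the estimate $\widehat z_v=2$. For every other leaf, $\widehat z_v$ is its number of arrivals divided by its running time. Only Phases 2 and 3 contribute to these counts and times.

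*Phase 3: rounds.* In round $j=1,2,\ldots$, choose $J_j$ of least complexity among the sets of leaves with positive estimates that satisfy
$$\sum_{v\notin J_j}\widehat z_v\le1-20b.$$
Pause exactly those members of $J_j$ with at least $m$ arrivals, and run for time $m$.

*Tests.* After each round $n\in\{2\ell,4\ell,8\ell,\ldots\}$, draw $j$ uniformly from $\{n/2+1,\ldots,n\}$. Pause exactly $J_j$ and run for time $nm$. Abandon the test and resume the rounds as soon as its arrivals exceed $(1-2b)nm$. If the test is not abandoned, return $J_j$.

---

To *interleave* computations $i=1,2,\ldots$, let sweep $n$ give one operation to each $i$ for which $i^2$ divides $n$. Let $\textsf{Select}(\epsilon,\eta)$ interleave independent runs of Algorithm 1 with allowances $\delta2^{-i-1}$ and report the first set returned.

Omitted-Region Sampling (ORS) outputs

$$
J=\textsf{Select}(\epsilon,\eta),\qquad
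\underline C=C\bigl(\textsf{Select}((1+\eta)\epsilon,\ \eta/(1+\eta))\bigr).
$$

If $(1+\eta)\epsilon\ge1$, it sets $\underline C=0$.

### 3.3 Guarantees and scope

**Theorem 1 (Mass, complexity, and cost guarantees).** *Assume (i) the tree is finite, with nonnegative additive leaf complexities; and (ii) every node has an envelope. Let $\epsilon,\delta\in(0,1)$ and $\eta\in(0,1/2]$. Then ORS stops almost surely. Statements (a) and (b) hold together with probability at least $1-\delta$, and (c) is unconditional.*

*(a) The retained set satisfies*
$$\operatorname{TV}(\Pi^{A_J},\Pi)=1-\Pi(A_J)\le\epsilon .$$

*(b) The reported complexity bounds satisfy*
$$C^*_{(1+\eta)\epsilon}\le\underline C\le C^*_\epsilon\le C(J)\le C^*_{(1-\eta)\epsilon}.$$

*(c) For every frontier $F$ and every $\kappa\ge1$, the expected number of operations is at most a universal constant times $Q(I(F),\kappa,\Delta(F,\kappa))$.*

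Part (a) and the two inner inequalities of (b) are the mass and complexity certificates of LNL. The outer inequalities and part (c) are new. The procedure knows neither $F$ nor $\kappa$, so it attains the best choice of both. If the two ends of (b) coincide, it certifies the exact optimum.

To compare sample counts, let $K$ be the number of nodes and put $\varrho=\sum_{v\in\mathcal L}U_v/Z$. With all leaves refined and a margin of order $\eta\epsilon Z$, LNL's inequality (A.6) asks for order $\varrho^2\log(K/\delta)/(\epsilon\eta)^2$ evaluations *at each leaf*. Taking $F=\mathcal L$ and $\kappa=1$ in (c) gives

$$O\bigl(K+\varrho\,(k+\ell)/(\epsilon\eta^2)\bigr)$$

operations *in total*. Other frontiers can remove $K$ altogether.

**Corollary 2 (Uniformly tight envelopes).** *If the tree has depth $H$ and $U_v\le\kappa Z_v$ at every node, the expected number of operations is*
$$O\bigl(kH+\kappa\,(k+\min\{k,1/\epsilon\}\,\ell)/\eta^2\bigr).$$

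Like ARS, the method can also be stopped at any time.

**Corollary 3 (Adaptive stopping).** *Interleave ORS with $(\eta_i,\delta_i)=(2^{-i},\delta/(2i^2))$, saving the least complex set and the largest lower bound returned so far. With probability at least $1-\delta$, every saved pair satisfies (a), and every pair saved after computation $i$ finishes satisfies (b) with $\eta=\eta_i$. Computation $i$ finishes within $O(i^2Q_i)$ expected operations, where $Q_i$ is the bound in (c) for $(\eta_i,\delta_i)$. On the same event, the saved bounds eventually meet if some optimal union has mass strictly above $1-\epsilon$.*

*Scope.* The results assume valid envelopes and exact arithmetic. The knapsacks involve only leaves that have been observed. For integer complexities, dynamic programming solves them in pseudo-polynomial time, as in ARS. Part (a) reports the tolerance $\epsilon$ itself, whereas ARS also reports a data-dependent bound below it.

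## 4 Lower bounds

Fix $\epsilon,\eta,\delta$. Let $\mathcal K(k,I,\kappa,\Delta)$ consist of the problems with unit complexities and $C^*_{(1-\eta)\epsilon}\le k$ that have a frontier with $I(F)\le I$ and $\Delta(F,\kappa)\le\Delta$.

Call a procedure *correct* on a problem if, with probability at least $1-\delta$, it returns $J$ with $\Pi(A_J)\ge1-\epsilon$ and $C(J)\le C^*_{(1-\eta)\epsilon}$. It need not supply a lower certificate. It may know the tree and all parameters, and may evaluate $s$ at any states it chooses.

**Theorem 4 (Optimality of the cost).** *Assume (i) $\epsilon\le1/4$ and $\eta,\delta\le1/100$; and (ii) $k\ge2$ and $I\ge1$ are integers, $\kappa\ge3$, and $\Delta\ge0$. There is a universal constant $c>0$ with the following properties.*

*(a) A procedure that is correct throughout $\mathcal K(k,I,\kappa,\Delta)$ makes, in expectation, at least $c\,Q(I,\kappa,\Delta)$ weight evaluations and expansions on some member of that class.*

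*(b) Suppose a procedure sees only the leaf labels of independent posterior draws and is correct on all problems with unit complexities and $C^*_{(1-\eta)\epsilon}\le k$. On some such problem, it uses at least $c\,(k+\ell)/(\epsilon\eta^2)$ draws in expectation.*

By Theorems 1 and 4(a), the minimax cost on $\mathcal K(k,I,\kappa,\Delta)$ has exactly the order (1). Part (b) shows that pausing is essential to the rate. At fixed $\delta$, $\kappa$, and $\Delta$, the sampling term in (1) does not depend on $\epsilon$, while the cost of unconditional posterior sampling grows like $1/\epsilon$.

## 5 Discussion

Certifying a regional summary does not require a confidence interval for every region. The complexity guarantee needs control of the estimated mass omitted by one fixed optimal set. The mass guarantee needs only a few tests on fresh draws. This is why the number of regions disappears from the sampling cost.

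The optimality statement is a worst-case one, and particular posteriors may be easier. It treats weights and envelopes as black boxes, so model structure could yield further gains. We do not know whether the factor $i^2$ in Corollary 3 can be removed. The constants were chosen to keep the proofs short, and we report no numerical experiments.

## Appendix A. Proofs of the main results

Appendix A.1 analyzes the sampler, and Appendix A.2 gives two estimates for a single leaf. Appendices A.3 and A.4 prove the guarantees, and Appendix A.5 proves the lower bounds. Implied constants are universal.

### A.1 Arrivals and their cost

**Lemma 5 (Exact arrivals at the cost of any frontier).** *Suppose $P$ is determined by past arrivals and independent randomness.*

*(a) The arrivals have the same law as if each leaf $v$ carried an independent Poisson process of rate $Z_v$, whose clock advances only while $v$ is unpaused.*

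*(b) For a frontier $F$, let $\Lambda_F$ be the integral of $\sum_{v\in F\setminus P}U_v$ over the unscaled time elapsed so far. For $y>0$, the expected number of steps taken while $\Lambda_F\le y$ is at most $I(F)+y$.*

*Proof.* Call a reached node $v$ *active* if $\widetilde U_v=U_v$ and no proper ancestor has this property. Each unpaused leaf lies at or below exactly one active node. At every proper ancestor of an active node, $\widetilde U$ equals the sum over the children. The descent probabilities therefore telescope, and the active node $v$ is used at rate $U_v$.

Given the entire past, each state $\gamma$ in an unpaused leaf thus produces arrivals at rate $s(\gamma)$. These conditional intensities determine the law of the arrivals, which proves (a).

Call a step *useful* if its descent ends at a proper ancestor of a member of $F$. That node is then expanded, so at most $I(F)$ steps are useful. For a reached node $v$ at or above $F$, let $\pi_v$ be the probability that a descent from $v$ is not useful, with $\pi_v=0$ if $\widetilde U_v=0$. We claim that

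$$
\widetilde U_v\pi_v\le\sum_{w\in F\setminus P,\ w\text{ at or below }v}U_w .
$$

For $v\in F$, this follows from the definition of $\widetilde U_v$. For an unexpanded node above $F$, we have $\pi_v=0$. For an expanded node above $F$, the inequality $\widetilde U_v\le\sum_w\widetilde U_w$ over its children gives $\widetilde U_v\pi_v\le\sum_w\widetilde U_w\pi_w$. The claim follows by induction.

At the root, the claim says that steps that are not useful have intensity at most $\sum_{v\in F\setminus P}U_v$. Their expected number while $\Lambda_F\le y$ is therefore at most $y$. ∎

### A.2 Estimates for a single leaf

Let $N$ be a Poisson process of rate $z$. For $y>0$, put

$$h(y,z)=y\log(y/z)-y+z\ \ge\ \frac{(y-z)^2}{2\max\{y,z\}}.$$

Ville's inequality for the martingale $(y/z)^{N(t)}e^{-t(y-z)}$ gives

$$
\Pr\{N(t)\ge yt\text{ for some }t\ge t_1\}\le e^{-t_1h(y,z)}\qquad(y>z). \tag{A.1}
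$$

When $y<z$, the same bound holds with $N(t)\le yt$.

**Lemma 6 (Late fluctuation and total underestimation).** *Take $b,m,t_0$ from Algorithm 1. Let $\sigma$ be the larger of $t_0$ and the time of the $m$-th arrival, and define*
$$
D=\sup_{t\ge\sigma}|N(t)/t-z|,\qquad g(t)=\bigl((1-b)z-N(t)/t\bigr)_+ .
$$

*(a) With $\lambda=bt_0$, we have $\mathbb E e^{\lambda D}\le e^{3\lambda bz}$.*

*(b) We have $\mathbb E\sum_{i\ge1}g(im)\le2/(bm)$.*

*Proof.* (a) Fix $x>0$, and put $y=z+x$, $w=\log(y/z)$, and $t_1=\max\{t_0,m/y\}$. Suppose $N(t)\ge yt$ for some $t\ge\sigma$. If $t<t_1$, then $t_1=m/y$ and $N(t_1)\ge m=yt_1$. The event in (A.1) thus occurs in either case. Since $t_1\ge t_0/2+m/(2y)$, its probability is at most

$$
p_+(x)=\exp\Bigl\{-\frac{t_0x^2}{4y}-\frac m2\,(w-1+e^{-w})\Bigr\}.
$$

We have $bx-x^2/(4y)\le2b^2z$. To see this, use $y\le2z$ when $x\le z$, and use $y\le2x$ and $b\le1/8$ otherwise. Also $w-1+e^{-w}\ge w^2/(2+w)\ge\min\{w^2/4,w/2\}$. Substituting $dx=ze^w\,dw$ and splitting at $w=2$ gives

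$$
\int_0^\infty e^{\lambda x}p_+(x)\,dx
\le e^{2\lambda bz}z\Bigl(e^2\sqrt{2\pi/m}+8/m\Bigr)
\le\frac{20z}{\sqrt m}\,e^{2\lambda bz}.
$$

A downward deviation $N(t)\le(z-x)t$ with $t\ge\sigma$ requires $x<z$ and $t\ge\max\{t_0,m/z\}$. Its probability is therefore at most

$$p_-(x)=\exp\{-t_0x^2/(4z)-mx^2/(4z^2)\}.$$

Since $bx-x^2/(4z)\le b^2z$, we get $\int_0^\infty e^{\lambda x}p_-(x)\,dx\le e^{\lambda bz}z\sqrt{\pi/m}$. Finally $22/\sqrt m\le b$, so

$$
\mathbb Ee^{\lambda D}=1+\lambda\int_0^\infty e^{\lambda x}\Pr(D>x)\,dx
\le1+\lambda bz\,e^{2\lambda bz}\le e^{3\lambda bz}.
$$

(b) For $u>0$, we have $x_+\le e^{ux-1}/u$ and $\mathbb Ee^{u(z-N(t)/t)}\le e^{zu^2/(2t)}$. Taking $u=\sqrt{t/z}$ gives

$$\mathbb Eg(t)\le\sqrt{z/t}\;e^{-b\sqrt{zt}}.$$

The right side is decreasing in $t$ and has integral $2/b$ over $(0,\infty)$. Its sum over $t=m,2m,\ldots$ is thus at most $2/(bm)$. ∎

### A.3 Analysis of one run

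**Proposition 7 (One selection run).** *Under the assumptions of Theorem 1, Algorithm 1 has the following properties.*

*(a) The probability that it returns a set $J$ with $\Pi(A_J)<1-\epsilon$ or $C(J)>C^*_{(1-\eta)\epsilon}$ is at most $\delta$.*

*(b) For each $F$ and $\kappa\ge1$, with probability at least $3/4$ it returns within $O(Q(I(F),\kappa,\Delta(F,\kappa)))$ operations.*

*Proof.* For the analysis, let the run continue after it returns. By Lemma 5(a), we may represent Phases 2 and 3 by independent Poisson processes $N_v$ of rates $z_v$, defined for all times. Phase 1 and the tests use separate independent processes. Write $z(E)$ and $\widehat z(E)$ for sums over $E\subseteq\mathcal L$. We repeatedly use $b^2m\ge576$.

*Scale and notation.* By (A.1), $|\widehat Z/Z-1|\le b$ except with probability $2e^{-b^2t_0/3}$. Condition on such a value of $\widehat Z$.

Let $J^*$ be optimal at tolerance $(1-\eta)\epsilon$, and put $O^*=\mathcal L\setminus J^*$. Then $|J^*|\le k$ and

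$$z(O^*)\le(1-40b)/(1-b)\le1-39b.$$

Split the leaves into $B=\{v:z_v>1/k\}$ and $S=\mathcal L\setminus B$. Counting separately inside and outside $J^*$ gives

$$|B|\le2k,\qquad z(O^*\cup S)\le2 .$$

Define $\sigma_v,D_v,g_v$ from $N_v$ as in Lemma 6. Consider the start of round $j$, at time $t=t_0+(j-1)m$, not counting Phase 1 or tests. An unforced leaf has a clock $T_v$ that is a positive multiple of $m$. If it has never been paused, then $T_v=t$. Otherwise $\sigma_v\le T_v\le t$. In both cases,

$$
|\widehat z_v-N_v(t)/t|\le2D_v. \tag{A.2}
$$

A forced leaf has $\sigma_v=t_0$ and $\widehat z_v\le N_v(t_0)/t_0$, so it still satisfies $\widehat z_v\le N_v(t)/t+2D_v$. Forced leaves belong to every $J_j$.

*Correctness.* Consider three events.

1. We have $\sum_{v\in O^*\cup S}D_v\le7b$. By Lemma 6(a) and independence, this fails with probability at most $e^{-7\lambda b+6\lambda b}=e^{-b^2t_0}$.
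2. For all $t\ge t_0$, we have $\sum_{v\in O^*}N_v(t)/t\le z(O^*)+b$. By (A.1), this fails with probability at most $e^{-b^2t_0/2}$.
3. No set $J$ with $z(\mathcal L\setminus J)>1-b$ passes a test. By (A.1), the test after round $n$ violates this with probability at most $e^{-b^2nm/2}\le e^{-288n}$.

Let $\mathcal G$ be the event that these all hold and $\widehat Z$ is accurate. Summing the failure bounds gives $\Pr(\mathcal G^c)\le e^{-100\ell}\le\min\{\delta,1/100\}$.

On $\mathcal G$, in every round,

$$\widehat z(O^*)\le z(O^*)+b+14b\le1-24b.$$

Hence the members of $J^*$ with positive estimates form an admissible choice. It follows that

$$
C(J_j)\le C^*_{(1-\eta)\epsilon}\quad\text{and}\quad|J_j|\le k\qquad\text{for all }j. \tag{A.3}
$$

A set that passes a test omits posterior mass at most $(1-b)\epsilon\widehat Z/Z\le\epsilon$. This proves (a).

*Termination.* Put $O_j=\mathcal L\setminus J_j$, and evaluate clocks and estimates at the start of round $j$. With $G_j=\sum_{v\in O_j\cap B}g_v(T_v)$,

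$$
(1-b)\,z(O_j\cap B)\le\widehat z(O_j\cap B)+G_j. \tag{A.4}
$$

An omitted leaf runs during the round, so its clock advances by $m$. Each term $g_v(im)$ therefore appears in at most one $G_j$. Lemma 6(b) gives

$$
\mathbb E\sum_jG_j\le\frac{4k}{bm}\le\frac{kb}{144}. \tag{A.5}
$$

For the small leaves, put $\xi_v=N_v(t)/t-z_v$ and

$$
Y_j=\Bigl|\sum_{v\in S}\xi_v\Bigr|+\Bigl(k\sum_{v\in S}\xi_v^2\Bigr)^{1/2}.
$$

On $\mathcal G$, the set $O_j\cap S$ is obtained from $S$ by removing at most $k$ leaves. Cauchy–Schwarz and (A.2) then give

$$
z(O_j\cap S)\le\widehat z(O_j\cap S)+14b+Y_j. \tag{A.6}
$$

The $\xi_v$ are independent and centered, with variances $z_v/t$. Since $z(S)\le2$, we have $\mathbb EY_j\le\sqrt{8k/t}$.

Let $n$ be the first test round with $n\ge100k$, so that $n\le200k+2\ell$. Let $j$ be the index drawn for that test. It is independent of the processes $N_v$, and its start time satisfies $t\ge nm/2$. Markov's inequality and (A.5) yield

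$$
\Pr(Y_j>b)\le\frac4b\sqrt{\frac{k}{nm}}\le\frac1{60},\qquad
\Pr(G_j>b)\le\frac{k/144}{n/2}\le\frac1{7200}.
$$

On $\mathcal G$ and outside these two events, (A.4) and (A.6) give $(1-b)z(O_j)\le1-20b+16b$. Hence $z(O_j)\le1-3b$. By (A.1), the test of such a set is abandoned with probability at most $e^{-288n}$. The run thus returns by this test except with probability $1/20$.

*Cost.* The rescaled time up to the end of this test is at most $\overline T=2t_0+3nm=O(m(k+\ell))$. Let the *exposure* $X$ be the sum over leaves of $z_v$ times the rescaled time for which $v$ is unpaused during this period. We bound its conditional expectation in parts.

- Phase 1 contributes $Z\tau\le2t_0$.
- Phase 2 contributes at most $t_0\sum_v\min\{z_v,2\}\le t_0\min\{1+2k,\,2/\epsilon\}$.
- During the rounds, leaves in $S$ contribute at most $2nm$.
- During the rounds, omitted leaves in $B$ contribute at most $2m(n+k)$, by (A.4) and (A.5).
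- A retained leaf in $B$ runs in a round only from a clock value $im$, $i\ge1$, with $N_v(im)<m$. Its total time in such rounds is at most its $m$-th arrival time, whose mean is $m/z_v$. These leaves contribute at most $2km$.
- The expected exposure of a test equals its expected number of arrivals. The test after round $n'$ has at most $n'm$ arrivals, so the tests contribute at most $2nm$.

Thus $\mathbb EX=O(m(k+\min\{k,1/\epsilon\}\ell))$. Except with probability $1/50$, $X$ is at most fifty times this bound.

For a leaf in $F$, write $U_v\le\kappa Z_v+(U_v-\kappa Z_v)_+$. Then

$$
\Lambda_F\le\kappa X+\Delta(F,\kappa)\,\frac{Z}{\widehat Z}\,\overline T\le\kappa X+2\Delta(F,\kappa)\,\overline T .
$$

Let $y$ be the deterministic bound on $\Lambda_F$ that results. By Lemma 5(b) and Markov's inequality, at most $50(I(F)+y)$ steps are taken while $\Lambda_F\le y$, except with probability $1/50$. There are also $n$ knapsack solutions. Since $m=O(\eta^{-2})$ and the exceptional probabilities sum to less than $1/4$, part (b) follows. ∎

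### A.4 Mass, complexity, and cost guarantees

*Proof of Theorem 1.* The allowances in one call of $\textsf{Select}$ sum to $\delta/2$. By Proposition 7(a), with probability at least $1-\delta$ no run in either call returns an incorrect set.

On this event, the first call gives (a) and $C^*_\epsilon\le C(J)\le C^*_{(1-\eta)\epsilon}$. The second call has $\epsilon'=(1+\eta)\epsilon$ and $\eta'=\eta/(1+\eta)$, so $(1-\eta')\epsilon'=\epsilon$. It gives $C^*_{\epsilon'}\le\underline C\le C^*_\epsilon$. These inequalities also hold for $\underline C=0$ when $\epsilon'\ge1$. This proves (b).

For (c), fix $F$ and $\kappa$ and abbreviate the bound to $Q$. Run $i$ has confidence parameter at most $3i\ell$. By Proposition 7(b), it returns within $O(iQ)$ of its own operations with probability at least $3/4$, independently of the other runs. It has received those operations by sweep $O(i^3Q)$.

The first $n$ sweeps contain at most $n\sum_ii^{-2}\le2n$ operations. The least index of a run that finishes within its budget equals $i$ with probability at most $4^{1-i}$. The expected cost of the first call is therefore $O(\sum_i4^{1-i}i^3Q)=O(Q)$.

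In the second call, $k$, $1/\epsilon$, and $\Delta(F,\kappa)$ do not increase, and $\eta'\ge2\eta/3$. The same bound applies. ∎

*Proof of Corollary 2.* Let $F$ be the frontier reached by expanding exactly the proper ancestors of the leaves in $J^*$. Then $I(F)\le kH$. No internal member of $F$ has a descendant in $J^*$, so these members have total weight at most $\epsilon Z$. Hence $\Delta(F,\kappa)\le\kappa$, and Theorem 1(c) applies. ∎

*Proof of Corollary 3.* The allowances sum to less than $\delta$, so with probability at least $1-\delta$ all outputs satisfy Theorem 1(a) and (b). Saving the best outputs preserves these inequalities. If computation $i$ needs $n$ operations, it finishes within $2i^2n$ operations overall.

There are finitely many unions, so $C^*_{(1+\eta)\epsilon}=C^*_\epsilon$ for all small $\eta$. If an optimal union has mass above $1-\epsilon$, then also $C^*_{(1-\eta)\epsilon}=C^*_\epsilon$ for all small $\eta$. ∎

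### A.5 Lower bounds

*Proof of Theorem 4.* For (a), let $\overline Q$ be the supremum of the expected cost over the class, which we may assume finite. Stop the procedure after $\lfloor10\overline Q\rfloor$ queries and return the empty set if it has not finished. On the class, this changes its output with probability at most $1/10$. We bound $\overline Q$ below by a constant times each term of (1).

*Random leaves.* The first two constructions use a tree of depth one. It has a singleton *anchor* leaf of known weight with an exact envelope, and several random leaves.

Fix $\nu\ge1$. A random leaf with scale $w$ and tilt $x\in[-1/4,1/4]$ has $M$ states. Their weights are $(w/M)(1/2+\nu X_\gamma)$, where the $X_\gamma$ are independent Bernoulli variables of mean $(1+2x)/(2\nu)$. The expected total is $w(1+x)$.

The leaf has the uniform envelope with $U_v=w(\nu+1/2)$, and the root envelope is the sum of the leaf envelopes. The envelopes thus reveal nothing about the tilts. Evaluating a new state reveals one Bernoulli variable. Its Kullback–Leibler divergence between tilts $x$ and $x'$ is at most

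$$
16(x-x')^2/\nu, \tag{A.7}
$$

by the inequality $\operatorname{kl}(p,p')\le(p-p')^2/\{p'(1-p')\}$.

Call a realization *regular* if every leaf total is within relative error $\eta/100$ of its mean. Take $M$ large enough that regularity has probability at least $1-\delta$. In both constructions, regular realizations have $Z\ge9/10$ and $Z_v\ge w/2$ at each random leaf.

Take $F=\mathcal L$, so that $I(F)=1$. The choice $\nu=\kappa/3$ gives $\Delta(F,\kappa)=0$. If the scales sum to at most $3\epsilon$, then $\Delta(F,\kappa)\le5\nu$ for every $\nu$. In that case we may take

$$\nu=\nu_*:=\max\{\kappa/3,\Delta/5\}\ge(\kappa+\Delta)/8 .$$

We check below that regular realizations also satisfy $C^*_{(1-\eta)\epsilon}\le k$. They then belong to the class, and the stopped procedure succeeds in each random model with probability at least $1-2\delta-1/10\ge0.88$.

*The size term.* Put $d=k-1$ and $\epsilon_1=(1-2\eta)\epsilon/(1-24\eta)\in[\epsilon,4\epsilon/3]$. Use $d$ pairs of random leaves with $w=\epsilon_1/d$ and $\nu=\nu_*$. In each pair, one leaf has tilt $24\eta$ and the other has tilt $-24\eta$. A vector $\omega\in\{0,1\}^d$ records which is the high one. The anchor has weight $1-2\epsilon_1\ge1/3$, so the expected total is one.

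The anchor and the high leaves omit expected weight $(1-2\eta)\epsilon$. Hence $C^*_{(1-\eta)\epsilon}\le k$ on regular realizations. A successful output contains the anchor and at most $d$ other leaves.

If that output misses $f$ high leaves, it contains at most $f$ low leaves. The expected weights of the leaves it omits then sum to at least $(1-2\eta)\epsilon+48\eta\epsilon f/d$. By feasibility and regularity, this sum is at most $(1+\eta)\epsilon$, so $f\le d/16$.

Guess that the first leaf of a pair is high exactly when it is selected. On success, this makes at most $2f\le d/8$ errors. The expected number of errors is thus less than $d/4$ for every $\omega$.

Let $P_\omega$ be the law of the transcript, and let $\omega^i$ be $\omega$ with coordinate $i$ flipped. The probabilities of an error at coordinate $i$ under these two laws sum to at least $1-\operatorname{TV}(P_\omega,P_{\omega^i})$. The average of this distance over $i$ and $\omega$ is therefore at least $1/2$.

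By (A.7) and the chain rule, $\operatorname{KL}(P_\omega\|P_{\omega^i})$ is at most $16(48\eta)^2/\nu_*$ times the expected number of evaluations in pair $i$. These numbers sum to at most $10\overline Q$. Pinsker's and Jensen's inequalities give

$$
\frac14\le\frac{8(48\eta)^2}{\nu_*}\cdot\frac{10\overline Q}{d},
\qquad\text{so}\qquad
\overline Q=\Omega\bigl((\kappa+\Delta)k/\eta^2\bigr).
$$

*The confidence terms.* Let $1\le d\le\min\{k-1,1/(2\epsilon)\}$. Use $d$ random leaves with $w=\epsilon$ and tilt $4\eta$, and an anchor of weight $1-d\epsilon(1+4\eta)\ge0.48$. On regular realizations, every leaf has mass above $\epsilon$. The only successful output is then $\mathcal L$, of size $d+1\le k$.

In alternative $i$, change the tilt of leaf $i$ to $-4\eta$. The ratio of its expected weight to the expected total becomes at most $\epsilon(1-4\eta)/(1-2\eta)$. On regular realizations its mass is below $(1-\eta)\epsilon$, so $\mathcal L$ is now too complex.

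The output $\mathcal L$ thus has probability at least $0.88$ in the first model and at most $2\delta$ in each alternative. Let $E_i$ be the expected number of evaluations in leaf $i$ under the first model. By (A.7) and data processing,

$$
\frac{16(8\eta)^2}{\nu}E_i\ge0.88\log\frac1{2\delta}-\log2\ge\frac12\log\frac1\delta .
$$

Summing over $i$ gives $\overline Q=\Omega(d\nu\ell/\eta^2)$. Taking $d=1$ and $\nu=\nu_*$ gives $\Omega(\Delta\ell/\eta^2)$. Taking $d=\min\{k-1,\lfloor1/(2\epsilon)\rfloor\}$ and $\nu=\kappa/3$ gives $\Omega(\kappa\min\{k,1/\epsilon\}\ell/\eta^2)$.

*The expansion term.* Take a binary tree with $I$ internal nodes and $I+1$ singleton leaves. One uniformly random leaf has weight one, and the others have weight $\epsilon/(2I)$. Leaves have exact envelopes, and internal nodes have uniform envelopes with $U_v=|R_v|$. With $F=\mathcal L$, these problems belong to the class.

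The only successful output is the heavy leaf alone. A query reveals at most two leaf weights and nothing else about its location. Hence $0.88\le(20\overline Q+1)/(I+1)$, so $\overline Q=\Omega(I)$. Together, the four bounds prove (a).

*Independent draws.* For (b), define $\overline Q$ and stop the procedure in the same way, now counting draws. Replace each random leaf by a singleton with its expected weight.

In the size construction, flipping one coordinate changes the law of a label by divergence

$$
48\eta\,w\log\frac{1+24\eta}{1-24\eta}=O(\epsilon\eta^2/d).
$$

The same averaging argument gives $\overline Q=\Omega(k/(\epsilon\eta^2))$.

In the confidence construction with $d=1$, a label is a Bernoulli variable. Its two possible means are of order $\epsilon$, are at most $1/2$, and differ by $O(\epsilon\eta)$. The divergence per draw is thus $O(\epsilon\eta^2)$, and the same data-processing argument gives $\overline Q=\Omega(\ell/(\epsilon\eta^2))$. ∎
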